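# A Control Problem on Which Every Neural Actor Unlearns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Actor-Critics, with or without experience replay, raise the discounted value of the states they visit and weigh these states by how often they occur. The resulting direction is not a policy gradient. It is nevertheless safe for look-up tables, so one might expect it to be safe for sufficiently large neural networks. This paper shows that it is not. For every discount factor we construct one fully observed problem, with scalar states and actions, on which every feedforward actor loses all the attainable reward, even when the critic is exact. Whatever the width, depth, activations and initial weights, the value at time $\tau$ of the mean dynamics is at most $Q/\tau$ in magnitude, where $Q$ is a squared norm of the initial weights. Yet a single neuron can represent a nearly optimal policy, and with a suitable scaling of the input, wide randomly initialized networks find such a policy before they lose it. The collapse is also proved for the stochastic algorithm with truncated importance sampling and replay. A loss that no network size removes is established for a general class of problems whose optimal action switches.

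*Key words:* reinforcement learning, actor-critic, experience replay, neural networks, policy collapse

## 1. Introduction

An Actor-Critic adjusts its policy after a visit to a state so as to increase the discounted rewards expected there (Kimura & Kobayashi, 1998). Over many visits, the policy vector drifts along the average of these adjustments under the steady-state distribution. Wawrzyński (2009) showed how to follow the same drift faster by replaying stored experience with truncated importance sampling, and applied the method to Gaussian policies whose means are neural networks. His argument for correctness has two links: replay preserves the drift, and the drift improves the policy. His analysis concerns the first link. The present paper concerns the second.

The difficulty is that rewards are discounted while visits are not (Thomas, 2014). When the horizon $1/(1-\gamma)$ is long compared with the mixing time, the drift approximates the gradient of the average reward (Baxter & Bartlett, 2001). In general it need not be the gradient of any function. This was proved by Nota & Thomas (2020), who also found that all eight popular algorithms they reviewed omit the discounting of visits. Corrections exist (Thomas, 2014; Che et al., 2023).

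The examples of actual harm known to us rest on policies that cannot tell states apart. Nota & Thomas (2020) obtain the worst possible policy when one parameter fixes the action probabilities in all states. The off-policy example of Imani et al. (2018) uses aliased states, and Gözel (2026) traces the displaced equilibrium of an Actor-Critic to partial observation. For look-up tables, on the other hand, a mismatched state distribution still leads to an optimal policy, given enough exploration (Laroche & Tachet des Combes, 2021; Zhang et al., 2022).

These results suggest that the mismatch acts like an approximation error, which a larger network would remove. We show that it can defeat all networks at once.

### 1.1. Contribution

- For each discount factor we construct one problem on which the drift of every feedforward actor has a single equilibrium policy, a constant action that earns nothing. Every trajectory loses its value at the rate $1/\tau$, including those that start arbitrarily close to the optimum. This is the main result (Proposition 5).
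- The loss is not a failure to find a good policy. From the initialization used by Wawrzyński (2009), and with a suitable scaling of the input, wide networks first become nearly optimal (Proposition 6).
- The collapse occurs in the stochastic algorithm, for every database size and replay intensity (Proposition 7).
- In a general class of problems with a switching optimal action, one explicit nonzero integral forces a loss that is independent of the network (Proposition 2).

The mechanism is simple. A continuous policy that switches between two actions must use intermediate actions on a band of states. Trials have different lengths on the two sides of the band, so the opposing adjustments there receive different weights, and the band moves. Narrowing the band does not help, because the sensitivity of the policy to its position grows in proportion.

The main proof adapts the scaling argument of Derrick (1964) and Pohozaev (1965) from nonlinear field equations. Identities for the evolution of weight norms have been used for supervised learning by Du et al. (2018) and for temporal differences by Brandfonbrener & Bruna (2020).

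Section 2 gives the setting, and Section 3 identifies the function that the actor optimizes. Section 4 treats the mean dynamics and Section 5 the algorithm with replay.

## 2. Problem Formulation

### 2.1. Trials and Policies

The interaction consists of trials. Each starts in a state $s$ drawn from a density $\mu$ on a compact interval $\mathcal S$. An action $a\in\mathbb R$ yields the reward $r(s,a)$ and ends the trial with probability $q(s,a)\ge q_{\min}>0$. Otherwise the agent stays in $s$ and acts again. The state is thus an observed setting of the task, such as a load or a target. We assume $|r(s,a)|\le C(1+a^2)$. Throughout, $C$ denotes a constant that may change from line to line.

The policy $\pi(\cdot\,;s,\theta)$ is normal with mean $f_\theta(s)$ and a fixed variance, which we make equal to 1 by the choice of units. For $\xi\sim N(0,1)$ put

$$\bar r(s,m)=E\,r(s,m+\xi),\qquad \bar q(s,m)=E\,q(s,m+\xi).$$

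With mean action $m$, a trial lasts $1/\bar q$ steps on average. For a discount factor $\gamma\in[0,1)$, its value is

$$V(s,m)=\frac{\bar r(s,m)}{1-\gamma+\gamma\bar q(s,m)}. \tag{1}$$

The quality of a policy, and the best quality available with this variance, are

$$J(\theta)=\int V(s,f_\theta(s))\,\mu(s)\,ds,\qquad J^*=\int \sup_m V(s,m)\,\mu(s)\,ds .$$

### 2.2. Networks

By a *network* we mean any map

$$f_\theta(s)=u_0+u^TH(ws+w_0;\eta),\qquad \theta=(w,w_0,\eta,u,u_0),$$

all of whose parameters are trained. Here $H$ is a finite composition of $C^1$ maps and of continuous, piecewise $C^1$ scalar activations with finitely many kinks. Only the first and the last layer are prescribed. Any width and depth, sigmoidal and rectified units, residual connections and smooth normalization layers are allowed.

Gradients are computed by backpropagation, with any fixed slope assigned to each kink. The chain rule then holds almost everywhere along every absolutely continuous curve in $(s,\theta)$. Indeed, on the set where the input of an activation sits at a kink, both its input and its output have zero derivative almost everywhere (see Bolte & Pauwels, 2021, for the general theory). Hence, for every $\theta$, every constant $c$ and almost every $s$,

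$$w^T\nabla_{w_0}f_\theta=f_\theta',\qquad w^T\nabla_{w}f_\theta=sf_\theta',\qquad u^T\nabla_uf_\theta+(u_0-c)\,\partial_{u_0}f_\theta=f_\theta-c, \tag{2}$$

where the prime is the derivative in $s$.

### 2.3. The Basic Actor-Critic

Let $\bar V$ be the critic, taken as zero once the trial has ended, and let $d_t=r_t+\gamma\bar V(s_{t+1})-\bar V(s_t)$. In the Basic Actor-Critic, step $t$ of a trial of length $T$ adjusts $\theta$ along

$$\widehat\phi_t=\nabla_\theta\ln\pi(a_t;s,\theta)\sum_{j=0}^{T-t}(\gamma\lambda)^jd_{t+j}.$$

To exclude the critic as a source of error, we assume one of the following:

- the critic is exact, $\bar V(s)=V(s,f_\theta(s))$, and $\lambda\in[0,1]$ is arbitrary;
- $\lambda=1$, and the critic is any function that is chosen before the trial and bounded by a fixed constant.

The *drift* is $F(\theta)=E\sum_{t=1}^T\widehat\phi_t$. It equals the steady-state average considered by Wawrzyński (2009), multiplied by the mean length of a trial. A *trajectory* is a locally absolutely continuous solution of $\dot\theta=F(\theta)$ for $\tau\ge0$. An *equilibrium* is a zero of $F$.

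## 3. The Function That the Actor Optimizes

Fix a reference action $a^\circ$ and define

$$\omega=\gamma+\frac{1-\gamma}{\bar q},\qquad \ell(s,m)=-\int_{a^\circ}^m(\omega\,\partial_mV)(s,m')\,dm',\qquad L(\theta)=\int\ell(s,f_\theta(s))\,\mu(s)\,ds .$$

We write $\nabla L=\int\partial_m\ell\;\nabla_\theta f_\theta\;\mu\,ds$. This is the ordinary gradient when the network is smooth.

**Proposition 1.** *The drift is $F=-\nabla L$. Along every trajectory, $dL/d\tau=-\|\dot\theta\|^2$ almost everywhere.*

**Proof:** Condition on $s$ and on the trial reaching step $t$, and put $m=f_\theta(s)$. With an exact critic, each $d_{t+j}$ with $j\ge1$ has zero conditional mean. With $\lambda=1$, the sum telescopes to the discounted return minus $\bar V(s)$. In both cases the expectation of the sum, given $a_t$, is

$$r(s,a_t)+\gamma\big(1-q(s,a_t)\big)V(s,m)-\bar V(s).$$

We have $\nabla_\theta\ln\pi=(a_t-m)\nabla_\theta f_\theta$, and $E[\xi\psi(m+\xi)]=\partial_mE\psi(m+\xi)$ for every $\psi$ of polynomial growth. The conditional mean of $\widehat\phi_t$ is therefore

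$$(\partial_m\bar r-\gamma V\partial_m\bar q)\,\nabla_\theta f_\theta=(1-\gamma+\gamma\bar q)\,\partial_mV\,\nabla_\theta f_\theta, \tag{3}$$

where the equality comes from differentiating (1). Summation over $t$ multiplies (3) by $1/\bar q$ and gives $\omega\,\partial_mV\,\nabla_\theta f_\theta$. Averaging over $s$ proves the first claim. The second follows from the chain rule and Fubini's theorem. ■

If $L$ is bounded below, Proposition 1 and the Cauchy–Schwarz inequality give

$$\int_0^\infty\|\nabla L\|^2d\tau<\infty,\qquad \|\theta(\tau)\|^2\le C(1+\tau). \tag{4}$$

In particular, for smooth networks a trajectory then exists from every initial point.

Since $\omega>0$, the functions $-\ell(s,\cdot)$ and $V(s,\cdot)$ rise and fall together. An actor with a separate parameter for each state therefore improves in every state. However, the two functions may rank their local maxima differently, and a network is sensitive to this ranking.

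## 4. Properties of the Drift

### 4.1. Problems with a Switching Optimal Action

In this subsection only, we make three assumptions.

(a) The density $\mu$ is $C^1$, positive inside $\mathcal S$, and zero at both ends.

(b) The functions $r,q$ are $C^1$ in $s$ and bounded together with their $s$-derivatives. For some $A$, they are constant in $a$ on each of the half-lines $a>A$ and $a<-A$, as happens when actions are clipped.

Under (b), the derivatives $\partial_mV$ and $\partial_s\partial_mV$ are bounded by $Ce^{-m^2/4}$. Hence $V$, $\ell$ and $\partial_s\ell$ extend continuously to $\mathcal S\times[-\infty,\infty]$. Let $V^*(s)=\max_mV(s,m)$.

(c) Except at finitely many interior points $s_i$, the maximizer $f^*(s)\in[-\infty,\infty]$ is unique. On each interval that these points delimit, $f^*$ is $C^1$ or identically $\pm\infty$. At each $s_i$ it has one-sided limits $m_i^-$ and $m_i^+$.

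Define

$$\Delta=(1-\gamma)\sum_i\mu(s_i)\int_{m_i^-}^{m_i^+}\big(V^*(s_i)-V(s_i,m)\big)\,\partial_m\frac1{\bar q(s_i,m)}\,dm .$$

**Proposition 2.** *If $\Delta\ne0$, there is $\varepsilon>0$, depending only on the problem, with the following property. No network has an equilibrium with $J\ge J^*-\varepsilon$. Along every trajectory of every network, the fraction of the interval $[0,\tau]$ on which $J\ge J^*-\varepsilon$ tends to zero as $\tau\to\infty$.*

**Proof:** For measurable $f$ put $\Gamma(f)=\int[\partial_s(\mu\ell)](s,f(s))\,ds$, where $\partial_s$ is taken at fixed $m$. The total derivative of $\mu(s)\ell(s,f_\theta(s))$ integrates to zero. So (2) gives

$$w^T\nabla_{w_0}L=\int\mu\,\partial_m\ell\;f_\theta'\,ds=-\Gamma(f_\theta). \tag{5}$$

Now apply the same computation to $f^*$. Between the switches, either $\partial_m\ell=0$ at $f^*$ or $f^*$ is constant, so the total derivative equals the partial one. Only the jumps remain:

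$$\Gamma(f^*)=\sum_i\mu(s_i)\int_{m_i^-}^{m_i^+}\omega\,\partial_mV\,dm=\Delta .$$

The last step is an integration by parts. It uses $V(s_i,m_i^\pm)=V^*(s_i)$, which holds by continuity.

Suppose that the qualities of a sequence of policies $f_j$ tend to $J^*$. Along a subsequence, $V(s,f_j(s))\to V^*(s)$ almost everywhere. By (c), $f_j\to f^*$ almost everywhere, and bounded convergence gives $\Gamma(f_j)\to\Delta$. Consequently there is $\varepsilon>0$ such that $J\ge J^*-\varepsilon$ implies $|\Gamma|\ge|\Delta|/2$. By (5), it also implies

$$\|w\|\,\|\nabla L\|\ge|\Delta|/2 .$$

This excludes equilibria.

Let $\mathcal T$ be the set of times at which $J\ge J^*-\varepsilon$. The last inequality and (4) give $\int_{\mathcal T}(1+\tau)^{-1}d\tau<\infty$. For any $\tau_0$, the ratio $|\mathcal T\cap[\tau_0,\tau]|/(1+\tau)$ is at most the part of this integral beyond $\tau_0$. That part tends to zero as $\tau_0$ grows. ■

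The condition $\Delta\neq0$ requires no tuning. It holds whenever there is one switch, some intermediate action is suboptimal there, and the mean trial length is strictly monotone in the action.

For example, let the agent pass an obstacle, with $\mathcal S=[-\frac12,\frac12]$. Let $R$ equal $1-s$ for $a<-1$, zero for $|a|\le1$, and $1+s$ for $a>1$. Make the right-hand route slower by setting $q=\frac12$ for $a>1$ and $q=1$ otherwise, and put $r=(1-\gamma+\gamma q)R$. Then $V$ is a weighted average of the three values of $R$. The optimal action switches at $s=0$, and $\Delta>0$ for every $\gamma<1$.

### 4.2. Construction of the Problem

We now build a problem $\mathcal P$ in which the loss is complete. On $[0,3]$ define

$$g(x)=\frac{1+2x}{10},\qquad h(x)=x(30-21x+4x^2),\qquad v(x)=\frac3{10}\,x(x-2)(5+4x-2x^2).$$

These polynomials satisfy

$$h'(x)=6(1-x)(5-2x),\qquad v'=-gh'. \tag{6}$$

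Thus $v$ falls from $v(0)=0$ to $v(1)=-2.1$, rises to $v(5/2)=15/16$, and falls to $v(3)=-0.9$. Put

$$a^\circ=-\sqrt{20\ln3},\qquad y=m-a^\circ,\qquad x(y)=3\big(1-e^{-y^2/20}\big).$$

The particular value of $a^\circ$ matters only in Section 4.4.

Let $\mathcal S=[0,2]$ and $\mu(s)=\mu_0\min\{1,s^{-7}\}$, where $\mu_0$ is the normalizing constant.

*States $s\le1$.* Set $q=1$ and $r=6\big(1-(a-a^\circ)^2\big)$. Then $V=-6y^2$, $\omega=1$ and $\ell=6y^2$.

*States $s>1$.* We choose $q$ and $r$ so that, with $x=x(y)$,

$$\bar q=(1-\gamma)g(x),\qquad \bar r=(1-\gamma)\big(1+\gamma g(x)\big)v(x). \tag{7}$$

Both right-hand sides are polynomials of degree at most 5 in $z=e^{-y^2/20}$. Define $q$ and $r$ by replacing each power $z^j$ with

$$e_j(a)=\Big(1-\frac j{10}\Big)^{-1/2}\exp\Big(-\frac{j(a-a^\circ)^2}{20-2j}\Big).$$

A Gaussian integral shows that $E\,e_j(m+\xi)=z^j$, so (7) holds. Moreover, $q=(1-\gamma)(7-6e_1)/10$ lies in $[0.06(1-\gamma),\,0.7]$ and is a valid probability. By (1) and (6), in these states

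$$V=v(x),\qquad\omega=\gamma+\frac1{g(x)},\qquad \ell=\ell_+(y):=h(x)-\gamma v(x).$$

The optimal policy has $y=0$ for $s\le1$ and $y=y^*:=\sqrt{20\ln6}$ for $s>1$. Its quality is $J^*=\frac{15}{16}\int_1^2\mu\,ds>0$. The single neuron

$$f(s)=a^\circ+y^*\Big(\tfrac12+\tfrac1\pi\arctan k(s-1)\Big)$$

attains this quality in the limit $k\to\infty$. The constant policy $f\equiv a^\circ$ has value zero in every state.

Under any policy, the mean trial length is at most $10/(1-\gamma)$. For $\gamma=0.95$ this is 200 steps. These are the discount factor and the mean trial length of the cart-pole experiment of Wawrzyński (2009).

**Proposition 3.** *For all $y\ne0$,*

$$0<\ell_+(y)\le6y^2,\qquad y\,\ell_+'(y)\ge-5\,\ell_+(y),\qquad |v(x(y))|\le\ell_+(y).$$

**Proof:** Let $\Lambda=h-\gamma v$, so that $\Lambda(0)=0$ and $\Lambda'=(1+\gamma g)h'$. The function $\Lambda$ increases on $[0,1]$, decreases on $[1,5/2]$ and increases on $[5/2,3]$. Since $\Lambda(5/2)=25/4-15\gamma/16$, we have $\Lambda>5$ on $[1,3]$ and $\Lambda>0$ on $(0,3]$.

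On $[0,1]$ we have $\Lambda'\le1.3\cdot30=39$, and on $[5/2,3]$ we have $\Lambda'\le1.7\cdot12<39$. As $x(y)\le3y^2/20$, it follows that $\ell_+\le39x\le6y^2$.

The product $y\ell_+'(y)=\Lambda'(x)\,y\,x'(y)$ is negative only when $1<x<5/2$. There $h'\ge-6.75$ and $1+\gamma g\le1.6$. Also,

$$0\le y\,x'(y)=6\,\frac{y^2}{20}\,e^{-y^2/20}\le\frac6e .$$

Hence $y\ell_+'\ge-24>-5\ell_+$.

Finally, $|v'|=gh'\le\Lambda'$ on $[0,1]$, and $|v|\le2.1<\Lambda$ on $[1,3]$. ■

### 4.3. Collapse of Every Network

We measure the first and the last layer of a network by

$$Q(\theta)=\tfrac12\big(\|w\|^2+\|u\|^2+(u_0-a^\circ)^2\big).$$

The next inequality says that the drift reduces $Q$ whenever the policy earns anything.

**Proposition 4.** *In problem $\mathcal P$, for every network and every $\theta$,*

$$\nabla Q(\theta)^T\nabla L(\theta)\;\ge\;L(\theta)\;\ge\;\int|V(s,f_\theta(s))|\,\mu(s)\,ds\;\ge\;|J(\theta)| .$$

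**Proof:** Let $y(s)=f_\theta(s)-a^\circ$, which is a Lipschitz function. By (2),

$$\nabla Q^T\nabla L=\mu_0\int_0^112y\,(sy'+y)\,ds+\mu_0\int_1^2s^{-7}\ell_+'(y)\,(sy'+y)\,ds .$$

Integration by parts shows that the first integral equals

$$6y(1)^2+\int_0^16y^2\,ds ,$$

and that the second equals

$$2^{-6}\ell_+(y(2))-\ell_+(y(1))+\int_1^2s^{-7}\big(6\ell_+(y)+y\,\ell_+'(y)\big)\,ds .$$

By Proposition 3, the three boundary terms have a nonnegative sum, and the last integrand is at least $s^{-7}\ell_+(y)$. This proves the first inequality. The second holds because $|V|\le\ell$ in all states, and the third is immediate. ■

We can now state the main result.

**Proposition 5.** *Let $\gamma\in[0,1)$. In problem $\mathcal P$, the following statements hold for every network.*

*(i) A point $\theta$ is an equilibrium if and only if $f_\theta\equiv a^\circ$.*

*(ii) Every trajectory satisfies*

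$$|J(\theta(\tau))|\le L(\theta(\tau))\le\frac{Q(\theta(0))}{\tau}\quad\text{for all }\tau>0,\qquad\int_0^\infty|J(\theta(\tau))|\,d\tau\le Q(\theta(0)).$$

*(iii) If $\dot\theta=P(\tau)F(\theta)$, where the matrices $P(\tau)$ are symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$, then $J(\theta(\tau))\to0$.*

**Proof:** (i) If $F(\theta)=0$, then $L(\theta)=0$ by Proposition 4. Since $\ell>0$ for $y\neq0$ and $f_\theta$ is continuous, $f_\theta\equiv a^\circ$. Conversely, $\partial_m\ell$ vanishes at $a^\circ$.

(ii) By Propositions 1 and 4, $dQ/d\tau\le-L$. Since $Q\ge0$, we get $\int_0^\infty L\,d\tau\le Q(\theta(0))$. The function $L(\theta(\tau))$ is nonnegative and nonincreasing, so $\tau L(\theta(\tau))\le Q(\theta(0))$. It remains to use $|J|\le L$.

(iii) Now $dL/d\tau\le-\|\nabla L\|^2/C$ and $\|\dot\theta\|\le C\|\nabla L\|$, so (4) still holds. Proposition 4 gives

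$$L^2\le\|\nabla Q\|^2\|\nabla L\|^2\le C(1+\tau)\|\nabla L\|^2 .$$

Therefore $dL/d\tau\le-L^2/(C(1+\tau))$, which integrates to $L\le C/\ln(1+\tau)$. ■

The collapse does not serve an undiscounted criterion instead. The expected total reward of a trial is $\bar r/\bar q=\omega V$, and $\omega\le11$. Hence the total reward per trial and the average reward per step also tend to zero. Both are positive under the optimal policy.

Part (i) extends to the Natural Actor-Critic of Wawrzyński (2009) with an exact value function. At an equilibrium of that algorithm the compatible weights vanish, and their own drift is then a positive multiple of $F$.

### 4.4. Learning Before the Collapse

Suppose the network receives $s^n$ instead of $s$, for a fixed integer $n\ge1$. This only relabels the states. The second identity in (2) becomes $n\,w^T\nabla_wf_\theta=sf_\theta'$. Propositions 4 and 5 therefore hold with $n\|w\|^2$ in place of $\|w\|^2$ in $Q$.

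Consider the actor used by Wawrzyński (2009),

$$f_\theta(s)=u_0+\sum_{l=1}^Mu_l\varphi_l(s),\qquad\varphi_l(s)=\arctan(w_ls^n+w_{0,l}). \tag{8}$$

Initially, the hidden weights and biases are independent $N(0,1)$ variables and the output layer is zero.

**Proposition 6.** *For every $\varepsilon>0$ there are $n$ and $\kappa_0$ such that, in problem $\mathcal P$, the probability that $J(\theta(\kappa_0/M))\ge J^*-\varepsilon$ tends to 1 as $M\to\infty$.*

**Proof:** We use the kernel approximation of wide networks (Jacot et al., 2018), which is elementary here. Put $\kappa=M\tau$, $z_l=Mu_l$ and $U(s)=-\partial_m\ell(s,f_\theta(s))$. Then

$$\frac{dz_l}{d\kappa}=\int U\varphi_l\,\mu\,ds,\qquad\frac{du_0}{d\kappa}=\frac1M\int U\mu\,ds .$$

The function $\partial_m\ell$ is Lipschitz in $m$, uniformly in $s$, and $|f_\theta|\le|u_0|+\frac\pi2\max_l|z_l|$. By Gronwall's inequality, $z_l$, $u_0$, $f_\theta$ and $U$ are bounded on $[0,\kappa_0]$ by a constant independent of $M$ and $n$.

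For fixed $n$, the hidden parameters thus move at speed $O(M^{-2})$. Consequently

$$\partial_\kappa f_\theta(s)=\int K_M(s,s')U(s')\mu(s')\,ds'+O(1/M), \tag{9}$$

where $K_M(s,s')=M^{-1}\sum_l\varphi_l(s)\varphi_l(s')$ is evaluated at the initial weights.

As $M\to\infty$, the kernel $K_M$ converges in probability in $L^2(\mu\otimes\mu)$ to its mean $K^{(n)}$, because its variance is $O(1/M)$. As $n\to\infty$, the feature $\varphi_l(s)$ tends to $\arctan w_{0,l}$ for $s<1$ and to $\frac\pi2\operatorname{sign}w_l$ for $s>1$. These two limits are independent and centered. Hence $K^{(n)}$ converges in $L^2(\mu\otimes\mu)$ to a kernel $K$ that is a positive constant on each of the squares $[0,1)^2$ and $(1,2]^2$, and zero elsewhere.

Let $\tilde f$ solve (9) with the kernel $K$, no error term and zero initial value. Its offsets from $a^\circ$ on the two intervals obey

$$\frac{dy_-}{d\kappa}=-c_-y_-,\qquad\frac{dy_+}{d\kappa}=-c_+\ell_+'(y_+),\qquad c_\pm>0 .$$

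Both start at $\sqrt{20\ln3}$, where $x=2$. Since $\ell_+'<0$ from this point up to $y^*$, and $\ell_+'(y^*)=0$, we have $y_-\to0$ and $y_+\to y^*$. Choose $\kappa_0$ so that $\tilde f$ has quality at least $J^*-\varepsilon/2$ at time $\kappa_0$.

Gronwall's inequality in $L^2(\mu)$ bounds $\|f_\theta-\tilde f\|$ at that time by $C\|K_M-K\|+O(1/M)$, with $C$ independent of $M$ and $n$. The quality is Lipschitz in $L^2(\mu)$ on uniformly bounded policies. It suffices to choose $n$ large and then let $M\to\infty$. ■

For this initialization, $Q(\theta(0))$ is about $nM/2$. The same trajectory is therefore nearly optimal at a time of order $1/M$, and has $|J|\le\varepsilon$ at all times beyond order $nM/\varepsilon$.

## 5. Experience Replay

### 5.1. The Algorithm

We use the randomized-truncated estimator of Wawrzyński (2009). Whole trials are replayed, similarly to the replay of trajectories in Wang et al. (2017), and the weights change only between trials.

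**Algorithm 1.** The Basic Actor-Critic with replay of trials.

```
0: k := 1. Initialize θ_1.
1: For i = 1, 2, ...:
2:    Run trial i with θ^i := θ_k and store it together with θ^i.
3:    Keep the N latest trials.
4:    Repeat ν times:
5:       Draw a stored trial I_k uniformly.
6:       θ_{k+1} := θ_k + β_k G_k(θ_k);  k := k + 1.
```

If trial $i=I_k$ has state $s$ and actions $a_1,\dots,a_T$, then

$$G_k(\theta)=\sum_{t=1}^T\nabla_\theta\ln\pi(a_t;s,\theta)\sum_{j=0}^{\min\{K_t,T-t\}}\alpha^jd_{t+j}\min\Big\{\prod_{l=0}^j\frac{\pi(a_{t+l};s,\theta)}{\pi(a_{t+l};s,\theta^i)},\,b\Big\}.$$

Here $b>1$, the parameters $\alpha,\rho\in[0,1]$ satisfy $\alpha\rho=\gamma\lambda$, and the $K_t$ are drawn independently with $P(K_t\ge j)=\rho^j$. The critic is either exact for $\theta$ or, when $\lambda=1$, chosen as in Section 2.3 and stored with the trial. The case $N=\nu=\rho=1$ is the usual algorithm without replay.

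### 5.2. Collapse of the Stochastic Algorithm

**Proposition 7.** *Apply Algorithm 1 to problem $\mathcal P$, with any $N$ and $\nu$, and with deterministic positive step-sizes such that $\sum_k\beta_k=\infty$ and $B=\sum_k\beta_k^2<\infty$.*

*(i) For network (8), of any width and with any $\theta_1$, there is a constant $C$ independent of the step-sizes such that, with probability at least $1-C\sqrt B$,*

$$J(\theta_k)\to0\qquad\text{and}\qquad\sum_k\beta_k\,|J(\theta^{I_k})|\le Q(\theta_1)+1 .$$

*(ii) For every $C^2$ network, $J(\theta_k)\to0$ almost surely on the event that the sequence $\theta_k$ is bounded.*

**Proof:** The argument is a martingale estimate of the kind used in stochastic approximation (Kushner & Yin, 1997), with the updates grouped by the trial they replay.

Condition on the indices $I_k$, which are independent of the data. Put $D=N\nu$ and $k_i=(i-1)\nu+1$. Then $\theta^i=\theta_{k_i}$, and trial $i$ can be replayed only when $k_i\le k<k_i+D$. Let $\mathcal F_i$ be generated by the first $i$ trials and all the variables $K_t$ used to replay them. The vector $\theta^i$ is $\mathcal F_{i-1}$-measurable.

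Let $\mathcal K\ni\theta_1$ be a convex set on which $Q$, $f_\theta$ and the first two $\theta$-derivatives of $f_\theta$ are bounded, uniformly in $s$.

*Step 1: bounds for the estimator.* Let $i=I_k$ and $\theta^i\in\mathcal K$, and write $a_t=f_{\theta^i}(s)+\xi_t$. The logarithm of each product of density ratios is Lipschitz on $\mathcal K$ with constant $CT(1+\max_t|\xi_t|)$. The map $p\mapsto\min\{e^p,b\}$ is bounded and Lipschitz. The estimator has at most $T^2$ terms, and the rewards grow at most quadratically. Hence, for $\theta,\theta'\in\mathcal K$,

$$\|G_k(\theta)\|\le Z_k,\qquad\|G_k(\theta)-G_k(\theta')\|\le Z_k\|\theta-\theta'\|,$$

where $Z_k=CT^3(1+\max_t|\xi_t|)^4\ge1$.

Since $q\ge q_{\min}$, the length $T$ is dominated by a geometric variable independent of the $\xi_t$. Thus $\sup_kEZ_k^2<\infty$, and $S=\sum_k\beta_k^2Z_k^2$ satisfies $ES\le CB$.

At $\theta=\theta^i$ all the density ratios equal 1. Proposition 1 gives

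$$E\big[G_k(\theta^i)\mid\mathcal F_{i-1}\big]=-\nabla L(\theta^i). \tag{10}$$

*Step 2: the evolution of $Q$ and $L$.* Let $\Psi$ be either $Q$ or $L$. Its gradient is bounded and Lipschitz on $\mathcal K$. With $i=I_k$, put

$$X_k=\nabla\Psi(\theta^i)^T\big(G_k(\theta^i)+\nabla L(\theta^i)\big)$$

if $\theta^i\in\mathcal K$, and $X_k=0$ otherwise. As long as the iterates remain in $\mathcal K$, Taylor's formula and Step 1 give

$$\Psi(\theta_{k+1})-\Psi(\theta_k)=-\beta_k\nabla\Psi(\theta^i)^T\nabla L(\theta^i)+\beta_kX_k+R_k, \tag{11}$$

$$|R_k|\le C\beta_kZ_k\sum_{j=k_i}^k\beta_jZ_j .$$

Because $Q$ is quadratic, for $\Psi=Q$ this also holds at the step that leaves $\mathcal K$. Set $R_k=0$ at all other steps. Then $\sum_k|R_k|\le CS$.

By (10), the sums $Y_i=\sum_{k:I_k=i}\beta_kX_k$ are martingale differences with respect to $\mathcal F_i$. Each has at most $D$ terms and $|X_k|\le CZ_k$, so $\sum_iEY_i^2\le CB$. Therefore $\sum_iY_i$ converges almost surely. By Doob's inequality, the supremum of its absolute partial sums has expectation at most $C\sqrt B$.

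The sum $\sum_{k\le p}\beta_kX_k$ differs from a partial sum of the $Y_i$ by at most $D$ terms, all with $k>p-D$. These terms are bounded by $C\sqrt S$ and tend to zero. It follows that $W_p=\sum_{k\le p}(\beta_kX_k+R_k)$ converges almost surely, and

$$E\sup_p|W_p|\le C(\sqrt B+B). \tag{12}$$

*Step 3: the limit.* Take $\Psi=Q$, sum (11), and apply Proposition 4. If $\theta_1,\dots,\theta_p\in\mathcal K$, then

$$Q(\theta_{p+1})+\sum_{k\le p}\beta_kL(\theta^{I_k})\le Q(\theta_1)+W_p. \tag{13}$$

Consider the event that the iterates never leave $\mathcal K$. By (13), $\sum_k\beta_kL(\theta^{I_k})<\infty$, so $\liminf_kL(\theta_k)=0$. Now take $\Psi=L$. By (11), the sequence

$$L(\theta_{p+1})+\sum_{k\le p}\beta_k\|\nabla L(\theta^{I_k})\|^2$$

converges. Its first term is nonnegative and its second is nondecreasing, so each converges. Thus $L(\theta_k)\to0$, and hence $J(\theta_k)\to0$, almost surely on this event.

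For (ii), let $\mathcal K$ run through the balls of integer radius around $\theta_1$.

For (i), take $\mathcal K=\{Q\le Q(\theta_1)+1\}$. The hidden biases are unbounded on this set. It is nevertheless admissible, because $\arctan$ and its derivatives are bounded. If $\sup_p|W_p|\le1$ for $\Psi=Q$, induction with (13) shows that the iterates never leave $\mathcal K$ and that the stated sum is at most $Q(\theta_1)+1$. By (12) and Markov's inequality, this event has probability at least $1-C\sqrt B$. ■

The bound in (i) is on a sum over updates, and it does not depend on $\nu$. For given step-sizes, more intensive replay therefore uses up the same budget in fewer trials.

### 5.3. Discussion

Three ingredients produce the collapse.

The first is the weighting of visits. If $\widehat\phi_t$ is multiplied by $\gamma^{t-1}$, then (3) is summed with total weight $1/(1-\gamma+\gamma\bar q)$. The drift becomes $\nabla J$, and the quality never decreases along a trajectory.

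The second is the training of features. An actor that is linear in the indicators of $[0,1]$ and $(1,2]$ obeys the limiting equations in the proof of Proposition 6. Started from zero, it converges to the optimal policy with the uncorrected drift. A network that can approximate this actor arbitrarily well still collapses.

The third is competition between separate locally best actions. If each $V(s,\cdot)$ rises to a single peak and then falls, the optimal policy also minimizes $\ell$ in every state.

The results have limits. The state is constant within a trial, which is what makes the drift an exact gradient. Transitions with densities, as assumed by Wawrzyński (2009), are not covered. Neither are learned exploration variances or inexact critics with $\lambda<1$. Proposition 6 uses a strongly nonuniform scaling of the input, which the other results do not need. Collapse after long training has been observed in deep reinforcement learning (Dohare et al., 2024), but we do not claim that this mechanism explains those experiments.

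## 6. Conclusions

Experience replay was justified by showing that it follows the drift of a sequential Actor-Critic. We have shown that following this drift is not enough, even with full observation, an exact critic and a network of arbitrary size. When the optimal action switches and trial lengths depend on the action, there can be a loss that no architecture removes. On the problem constructed here, every feedforward actor loses all the attainable reward, at a rate bounded in terms of its initial first and last layers alone. A general long-run guarantee for neural Actor-Critics must therefore correct the weighting of states or restrict the problem.
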